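\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{{\mathcal{X}}}
\newcommand{\cY}{{\mathcal{Y}}}
\newcommand{\cD}{{\mathcal{D}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\cO}{{\mathcal{O}}}
\newcommand{\gap}{\mathrm{gap}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The Dimension-Free Parallel Rate for Relatively Smooth\\ Saddle Point Problems Is $1/\sqrt{k}$ up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bregman extragradient methods solve convex-concave saddle point problems at the rate $\cO(1/k)$ when the saddle operator is relatively Lipschitz. For minimization, this hypothesis follows from relative smoothness. We prove that for saddle point problems relative smoothness does not give the rate $\cO(1/k)$, whatever first-order method is used. Let $L\omega\pm f$ be convex, and let $R$ be the Bregman radius of a compact convex product set containing the saddle points. In dimension $2^{\cO(k\log k)}$, every randomized method with $k$ rounds of polynomially many gradient queries has worst-case expected error at least of order $LR/(\sqrt{k}\log k)$, in function value and in duality gap. This holds even when the kernel $\omega$ is completely known. Conversely, an extragradient method with an averaged kernel attains $\cO(LR/\sqrt{k})$ on every compact convex product set, using $k$ rounds of $\cO(\sqrt k)$ queries. For kernels that are separable between the two players, the rate $\cO(1/k)$ remains valid.
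\end{abstract}

\section{Introduction}
Korpelevich's extragradient method \cite{Kor} and its non-Euclidean version, Nemirovski's prox-method \cite{Nem04}, are the standard first-order methods for convex-concave saddle point problems. Their averaged iterates converge at the rate $\cO(1/k)$ when the gradient is Lipschitz continuous \cite{Nem04,MOP}.

For convex minimization, Lipschitz continuity of the gradient can be replaced by smoothness relative to a kernel $\omega$ \cite{BBT,LFN}. Cohen, Sidford and Tian \cite{CST} studied a three-point condition on operators, called relative Lipschitzness. They showed that it suffices for the prox-method and that it holds for gradients of relatively smooth convex functions. Zhang \cite{Zhang} based the analysis of Bregman extragradient and extrapolation methods on this condition, citing its coverage of relative smoothness as a motivation. In that work $\omega$ is an arbitrary strongly convex function of the pair $(x,y)$, but the saddle point results are stated for Lipschitz gradients. This leaves the following question. Does the $\cO(1/k)$ bound persist if the saddle function $f$ is only smooth relative to $\omega$, in the two-sided sense of \cite{BSTV} that $L\omega+f$ and $L\omega-f$ are convex?

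Earlier results suggest a positive answer. Kernels that couple $x$ and $y$ give $\cO(1/k)$ rates under Sherman's area convexity \cite{She}, and under the relaxed relative Lipschitzness of Jambulapati and Tian \cite{JT}. Moreover, the lower bounds that we know of are all compatible with this rate. They include those of Ouyang and Xu \cite{OX} for Euclidean bilinear problems, of Dragomir et al.\ \cite{DTAB} for relatively smooth minimization, and of Aguirre and Ostrovskii \cite{AO} for minimization with the entropy kernel.

We show that the answer is negative and determine the correct exponent. Let $R$ be the largest Bregman distance from the initial point over a compact convex set $\cD=\cX\times\cY$.
\begin{itemize}
\item If $\omega(x,y)=\omega_1(x)+\omega_2(y)$, relative smoothness implies relative Lipschitzness, so the rate $\cO(LR/k)$ holds (Proposition \ref{sep}).
\item For general $\omega$, any method with $k$ rounds of $M$ queries has worst-case expected error at least $cLR/(\sqrt{k}\log(2kM))$ (Proposition \ref{lower}). As in \cite{Zhang}, the hard problems are unconstrained, the kernel is strongly convex, and the error is measured in function value. The set $\cD$ contains all saddle points and is close to a product of simplices; it is not a Euclidean ball. The dimension is $2^{\cO(k\log(2kM))}$.
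\item On every $\cD$, the duality gap can be reduced to $\cO(LR/\sqrt{k})$ in $k$ rounds of at most $2\sqrt{k}$ queries (Proposition \ref{upper}).
\end{itemize}
Computations with $\omega$ are free throughout. The last two results determine the dimension-free rate in the number of rounds up to one logarithm. If single gradient evaluations are counted instead, the lower bound still applies, but our upper bound becomes $\cO(LR/N^{1/3})$ for $N$ evaluations and no longer matches it.

The lower bound hides the game ``the larger number wins'' along a path in a binary tree of depth $n$. The difficulty is to find one kernel of size about $\sqrt{n}$ that works for all $2^n$ paths. We obtain it from a martingale inequality by Burkholder's method \cite{Bur}. Kalton, Konyagin and Vesel\'y \cite{KKV} found the link between convex control functions of quadratic forms and unconditionality of martingale differences (UMD). For a single path, the relevant quantity is the UMD constant of a summation operator. It was studied by Wenzel \cite{Wen}, and Lorist and van Neerven \cite{LvN} recently bounded it, through dyadic block sums, by the square root of the trivial logarithmic estimate. Our inequality exhibits the same square-root gain, up to a logarithm. We need it with an absolute value at every node of the tree, and we give a self-contained proof by stopping times.

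Section \ref{se2} collects the tools, and Section \ref{se3} describes the class of methods and our algorithm. Section \ref{se4} states the assumptions and the iteration properties. Section \ref{se5} presents the hard problems and the two complexity bounds, and Section \ref{se6} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{se2}

\subsection{Notation}
All spaces are finite dimensional, with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. Logarithms have base two. The letters $c,c_0,C,C_1,C_2$ denote positive absolute constants, and $\one[\cdot]$ is an indicator. We write $z=[x;y]=[z_x;z_y]$. A statement containing $\pm$ is asserted for both signs.

\subsection{Convex analysis tools}
Let $\cX,\cY$ be nonempty compact convex sets and $\cD:=\cX\times\cY$. Let $f$ be continuously differentiable near $\cD$ and convex-concave on $\cD$, that is, convex in $x$ and concave in $y$. The problem
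\begin{equation}\label{sadd}
f^*:=\min_{x\in\cX}\max_{y\in\cY}f(x,y)
\end{equation}
has a saddle point, and its saddle operator is $F:=[\nabla_xf;-\nabla_yf]$. For $z\in\cD$ we have
\begin{equation}\label{gap}
|f(z)-f^*|\le \gap(z):=\max_{y'\in\cY}f(x,y')-\min_{x'\in\cX}f(x',y),
\end{equation}
because both $f(z)$ and $f^*$ lie between the minimum and the maximum. We shall prove lower bounds for the left side of \eqref{gap} and upper bounds for the right side.

We also use the classical fact that a bounded midpoint convex function on a convex set is convex.

\subsection{Bregman distance tools}
For a differentiable function $\phi$, convex or not, put $D_\phi(u,v):=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$.

\begin{lemma}\label{lemBreg}
For all $u,v,z\in\cD$,
\begin{equation}\label{three}
\langle\nabla\phi(v)-\nabla\phi(u),v-z\rangle=D_\phi(z,v)+D_\phi(v,u)-D_\phi(z,u).
\end{equation}
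If $v$ minimizes $\langle g,\cdot\rangle+D_\phi(\cdot,u)$ over $\cD$, then
\begin{equation}\label{prox}
\langle g,v-z\rangle\le D_\phi(z,u)-D_\phi(z,v)-D_\phi(v,u).
\end{equation}
\end{lemma}
\begin{proof}
Expanding the definition gives \eqref{three}. Together with the optimality condition $\langle g+\nabla\phi(v)-\nabla\phi(u),v-z\rangle\le0$, it gives \eqref{prox}.
\end{proof}

\begin{definition}[\cite{BSTV,CST}]
Let $\omega$ be convex and differentiable. The function $f$ is $L$-smooth relative to $\omega$ on a convex set if $L\omega\pm f$ are convex there, or equivalently if
\begin{equation}\label{RS}
|D_f(u,v)|\le LD_\omega(u,v)
\end{equation}
for all $u,v$ in the set. The operator $F$ is $\lambda$-relatively Lipschitz with respect to $\omega$ if, for all $u,v,z$ in the set,
\begin{equation}\label{RL}
\langle F(v)-F(u),v-z\rangle\le\lambda\big(D_\omega(v,u)+D_\omega(z,v)\big).
\end{equation}
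\end{definition}

For $\omega=\frac12\|\cdot\|^2$ on the whole space, \eqref{RS} says that $\nabla f$ is $L$-Lipschitz. For convex $f$, it is the relative smoothness of \cite{BBT,LFN}.

\section{Algorithmic frameworks}\label{se3}
We first define the methods to which the lower bound applies, and then the method that nearly attains it.

\subsection{General first-order methods}
\begin{definition}\label{method}
A $(k,M)$-method works in $k$ rounds. In each round it selects at most $M$ points and receives the values of $f$ and $\nabla f$ at these points. After the last round it returns a point $\hat z$. All selected points and $\hat z$ are measurable functions of the earlier answers and of a random seed.
\end{definition}

The method may depend in any way on $\cD$, $\omega$ and $L$, and no span condition is imposed. For example, $k$ iterations of the Bregman extragradient method of \cite{Zhang} form a $(2k,1)$-method, and $k$ iterations of the Bregman extrapolation method form a $(k,1)$-method.

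\subsection{Averaged Bregman extragradient method}
Let $z_0\in\cD$ be the initial point. One stage of the method takes an anchor $p\in\cX$ and an integer $m\ge1$. For $z=[x;y]\in\cD$, define
$$z^{(i)}:=\Big[p+\frac{i}{4m}(x-p);\,y\Big]\in\cD,\qquad i=0,1,\dots,4m.$$
We average both the saddle function and the kernel over these rescalings of $x$:
\begin{equation}\label{aver}
\bar f(z):=\frac1m\sum_{i=2m+1}^{3m}f(z^{(i)}),\qquad
\bar\omega(z):=\frac1m\sum_{i=2m+1}^{3m}D_\omega(z^{(i)},z_0).
\end{equation}
The function $\bar f$ is convex-concave. Evaluating its saddle operator $\bar F$ takes one round of $m$ queries. Let $\alpha:=1/(7mL)$, let $u_0$ minimize $\bar\omega$ over $\cD$, and compute for $t=0,\dots,m^2-1$
\begin{equation}\label{alg}
\left\{\begin{array}{lll}
\bar u_t&=&\arg\min_{u\in\cD}\{\alpha\langle\bar F(u_t),u\rangle+D_{\bar\omega}(u,u_t)\},\\[3pt]
u_{t+1}&=&\arg\min_{u\in\cD}\{\frac{\alpha}{2}\langle\bar F(\bar u_t),u\rangle+D_{\bar\omega}(u,u_t)\}.
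\end{array}\right.
\end{equation}
The use of two different step sizes comes from \cite{She,JT}. With $[\hat x;\hat y]:=m^{-2}\sum_t\bar u_t$, the stage returns
\begin{equation}\label{anchor}
p^+:=p+a(\hat x-p),\qquad a:=\frac1m\sum_{i=2m+1}^{3m}\frac{i}{4m}=\frac{5m+1}{8m}.
\end{equation}

The complete method starts from a minimizer $p_0$ of $\langle\nabla_xf(z_0),\cdot\rangle$ over $\cX$. For $j=1,\dots,J$ it obtains $p_j$ from $p_{j-1}$ by one stage with $m=2^j$. In the same rounds it runs this procedure on the function $(y,x)\mapsto-f(x,y)$, which produces $p_J'\in\cY$. The output is $\hat z:=[p_J;p_J']$. We call this the averaged Bregman extragradient (ABEG) method.

\section{Iteration properties under relative smoothness}\label{se4}
The results of this section use two assumptions.

\begin{assumption}\label{ker}
The kernel $\omega$ is continuously differentiable near $\cD$ and strongly convex on $\cD$. The point $z_0\in\cD$ satisfies $D_\omega(z,z_0)\le R$ for all $z\in\cD$.
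\end{assumption}

\begin{assumption}\label{smooth}
The function $f$ is continuously differentiable near $\cD$. On $\cD$ it is convex-concave and $L$-smooth relative to $\omega$.
\end{assumption}

The modulus of strong convexity enters none of our bounds. We begin with the case covered by the existing theory.

\begin{proposition}\label{sep}
Suppose that Assumptions \ref{ker}--\ref{smooth} hold and $\omega(x,y)=\omega_1(x)+\omega_2(y)$. Then $F$ is $3L$-relatively Lipschitz with respect to $\omega$ on $\cD$.
\end{proposition}

Under \eqref{RL}, the average of $k$ iterations of the prox-method started at $z_0$ satisfies
\begin{equation}\label{known}
f(\hat x,y)-f(x,\hat y)\le\frac{\lambda}{k}D_\omega(z,z_0)\qquad\text{for all feasible }z=[x;y];
\end{equation}
see \cite[Proposition 1]{CST}, and \cite[Proposition 4.1]{Zhang} for the unconstrained case. Thus a separable kernel gives $\gap(\hat z)\le3LR/k$.

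For a general kernel, \eqref{RS} controls the variation of $\nabla f$ in a direction $[h_x;h_y]$ through the curvature of $\omega$ in that direction. The operator $F$ involves the reflected direction $[h_x;-h_y]$, in which $\omega$ can be far more curved. The averaging \eqref{aver} makes up for this, at the price of an additive error.

\begin{proposition}\label{inexact}
Suppose that Assumptions \ref{ker}--\ref{smooth} hold. For every anchor $p$, every $m\ge1$ and all $u,v,z\in\cD$,
\begin{equation}\label{relaxed}
\langle\bar F(v)-\bar F(u),v-z\rangle\le7mL\big(D_{\bar\omega}(v,u)+D_{\bar\omega}(z,v)+D_{\bar\omega}(z,u)\big)+\frac{18LR}{m}.
\end{equation}
\end{proposition}

Without its last term, \eqref{relaxed} is the relaxed relative Lipschitzness of \cite{JT}. The averaged function $\bar f$ is not uniformly close to $f$. However, the bias that it causes is only a fixed fraction of the error of the anchor.

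\begin{proposition}\label{stage}
Suppose that Assumptions \ref{ker}--\ref{smooth} hold, and let $e(x):=\max_{y\in\cY}f(x,y)-f^*$. The stage \eqref{alg}--\eqref{anchor} satisfies
\begin{equation}\label{contr}
e(p^+)\le\frac38\,e(p)+\frac{32LR}{m}.
\end{equation}
\end{proposition}

\section{Iteration complexity for saddle point problems}\label{se5}
We now construct the hard problems and then state the two complexity bounds.

\subsection{Hard problems and preliminary results}
Let $n\ge2$ and $d:=2^n$, and index the coordinates of $\RR^d$ by the binary words of length $n$. For a word $v$ of length $|v|\le n$, let $x_v$ be the sum of the coordinates of $x$ whose indices begin with $v$. For $z=[x;y]$, let $N_v(z)$ be the sum of the absolute values of all coordinates of $x$ and $y$ whose indices begin with $v$. The prefix of length $j$ of $\sigma\in\{0,1\}^n$ is written $\sigma|j$, and $\delta_\sigma$ is the coordinate vector of $\sigma$.

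Let $\cH\subset\RR^d$ be the hyperplane on which the coordinates sum to one. We identify it isometrically with $\RR^{d-1}$; it will be the whole space of each player. Let $\Delta\subset\cH$ be the probability simplex, and let $U\subset\cH$ be the open convex set where all coordinates exceed $-1/(2d)$. Then $\Delta\subset U$, and $\|x\|_1\le2$ on $U$.

For $\sigma\in\{0,1\}^n$, consider the bilinear form
\begin{equation}\label{B}
B_\sigma(z):=\sum_{j=0}^{n-1}\big(x_{\sigma|j}\,y_{\sigma|(j+1)}-x_{\sigma|(j+1)}\,y_{\sigma|j}\big).
\end{equation}
On $\Delta\times\Delta$ it is the payoff of a game in which each player names a word, and the word sharing the longer prefix with $\sigma$ wins. The $j$-th summand equals $x_{v0}y_{v1}-x_{v1}y_{v0}$ up to sign, where $v=\sigma|j$. Hence, for all $z\in\RR^{2d}$ and all $\sigma$,
\begin{equation}\label{A}
|B_\sigma(z)|\le2A(z)\le\|x\|_1\|y\|_1,\qquad A(z):=\frac12\sum_{|v|<n}|x_{v0}y_{v1}-x_{v1}y_{v0}|.
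\end{equation}
The second inequality holds because two distinct words of length $n$ branch at exactly one $v$.

Let $\Gamma$ be the set of points of $\Delta\times\Delta$ with positive coordinates. A \emph{dyadic martingale} is a finite random sequence $z(0),\dots,z(T)$ in $\Gamma$ of the form
$$z(t+1)=z(t)+\varepsilon_{t+1}h(t).$$
Here $z(0)$ is deterministic, the $\varepsilon_t$ are independent uniform signs, and $h(t)$ is a function of $\varepsilon_1,\dots,\varepsilon_t$. The next lemma is the main step. Although $A$ is a sum over $n$ levels of the tree, its total along a martingale is only about $\sqrt n$.

\begin{lemma}\label{mart}
Every dyadic martingale satisfies $\EE\sum_{t<T}A(h(t))\le177\sqrt{n\log n}$.
\end{lemma}

This inequality yields a common kernel for all the forms $B_\sigma$.

\begin{lemma}\label{bell}
There is a $C^\infty$ function $\omega_0$ on $U\times U$ with $|\omega_0|\le1416\sqrt{n\log n}$ such that $\omega_0\pm B_\sigma$ are convex on $U\times U$ for every $\sigma$.
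\end{lemma}

A bilinear function would reveal $\sigma$ in a single query. We therefore modify $B_\sigma$ so that it ignores subtrees of small mass. We also place a sign $s$ at the end of the path, which determines the value of the game.

\begin{lemma}\label{family}
There are absolute constants $c_0,C$ with the following property. For $n\ge2$ and $\tau:=c_0/(n+1)$, there exist a compact convex set $\cX\subset\cH$, a strongly convex $C^\infty$ function $\omega$ on $\cH\times\cH$, and convex-concave $C^\infty$ functions $f_{\sigma,s}$ on $\cH\times\cH$, indexed by $\sigma\in\{0,1\}^n$ and $s\in\{-1,1\}$, such that:
\begin{itemize}
\item[(a)] The functions $\omega\pm f_{\sigma,s}$ are convex on $\cH\times\cH$. On $\cD:=\cX\times\cX$ we have $\max\omega-\min\omega\le C\sqrt{n\log n}$.
\item[(b)] For all $x,y\in\cH$, the minimum of $f_{\sigma,s}(\cdot,y)$ and the maximum of $f_{\sigma,s}(x,\cdot)$ over $\cH$ are attained, and only in $\cX$. Thus $f_{\sigma,s}$ has the same saddle points on $\cH\times\cH$ as on $\cD$. Its saddle value satisfies $|f_{\sigma,s}^*-s|\le3/10$.
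\item[(c)] For each $j\le n$ there is a $C^\infty$ function $f^{[j]}$, determined by $\sigma|j$ alone, that coincides with $f_{\sigma,s}$ near every point $z$ such that $z\notin U\times U$ or $N_{\sigma|j}(z)<\tau$.
\end{itemize}
\end{lemma}

\subsection{Iteration complexity results}
Our main result is the following lower bound. The set and the kernel in it are fixed before the method is chosen.

\begin{proposition}\label{lower}
Let $k,M\ge1$ be integers and let $L,R>0$. In a space of dimension $2^{\cO(k\log(2kM))}$ there exist a compact convex set $\cD=\cX\times\cX$, a point $z_0\in\cD$, a strongly convex $C^\infty$ kernel $\omega$ with $\max_{z\in\cD}D_\omega(z,z_0)=R$, and a finite family of $C^\infty$ functions with the following properties.
\begin{itemize}
\item Each member is convex-concave and $L$-smooth relative to $\omega$ on the whole space. Its unconstrained saddle points are exactly its saddle points on $\cD$.
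\item For every $(k,M)$-method, with queries and output anywhere in the space, some member $f$ satisfies
\begin{equation}\label{lowerbound}
\EE\,|f(\hat z)-f^*|\ge\frac{cLR}{\sqrt{k}\,\log(2kM)}.
\end{equation}
\end{itemize}
\end{proposition}

By Lemma \ref{family}(b), inequality \eqref{gap} holds for these functions at every point of the space. So \eqref{lowerbound} also bounds the expected duality gap. In particular, no method with polynomially many queries per round can guarantee \eqref{known} with $\lambda=\cO(L)$ under relative smoothness alone. This excludes repairs by other step sizes, by other averaging rules, or by running the method with a different kernel.

The ABEG method shows that the exponent in \eqref{lowerbound} is sharp.

\begin{proposition}\label{upper}
Suppose that Assumptions \ref{ker}--\ref{smooth} hold, and let $k\ge1$. Let $J\ge0$ be the largest integer with $1+\frac83(4^J-1)\le k$. The ABEG method with $J$ stages is deterministic, uses at most $k$ rounds of at most $2\sqrt{k}$ queries, and satisfies
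\begin{equation}\label{upperbound}
|f(\hat z)-f^*|\le\gap(\hat z)\le\frac{1024\,LR}{\sqrt{k}}.
\end{equation}
\end{proposition}

Hence, when $M$ is at least $2\sqrt{k}$ and at most polynomial in $k$, the best dimension-free guarantee lies between constant multiples of $LR/(\sqrt{k}\log(2k))$ and $LR/\sqrt{k}$.

\section{Conclusion}\label{se6}
The relative Lipschitzness used in \cite{CST,Zhang} can be weakened to relative smoothness of the saddle function when the kernel is separable. For general kernels, this weakening changes the optimal dimension-free exponent in the number of rounds from $1$ to $1/2$. Besides the logarithm in \eqref{lowerbound}, two matters are not settled here. For $N$ sequential gradient evaluations, our bounds leave the exponent between $1/3$ and $1/2$. We also do not know the optimal rate when the dimension is polynomial in $k$, or when $\cX$ and $\cY$ are Euclidean balls.

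\section*{Appendix: The deferred proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf The proof of Proposition \ref{sep}}:
Let $w:=[v_x;u_y]$, $z':=[z_x;v_y]$ and $z'':=[z_x;u_y]$, which lie in $\cD$. By \eqref{three},
\begin{align*}
&\langle\nabla_xf(v)-\nabla_xf(u),v_x-z_x\rangle
=\langle\nabla f(v)-\nabla f(w),v-z'\rangle+\langle\nabla f(w)-\nabla f(u),w-z''\rangle\\
&\qquad=D_f(z',v)+D_f(v,w)-D_f(z',w)+D_f(z'',w)+D_f(w,u)-D_f(z'',u).
\end{align*}
Concavity in $y$ gives $D_f(v,w)\le0$, and convexity in $x$ gives $D_f(z'',u)\ge0$. By \eqref{RS} and separability, the other four terms add up to at most $3LD_{\omega_1}(z_x,v_x)+LD_\omega(v,u)$. The same argument for $-f$, with the players exchanged, bounds the $y$-part of $\langle F(v)-F(u),v-z\rangle$ by $3LD_{\omega_2}(z_y,v_y)+LD_\omega(v,u)$. The sum of the two bounds is $3LD_\omega(z,v)+2LD_\omega(v,u)$. \qed

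\bigskip
\noindent{\bf The proof of Proposition \ref{inexact}}:
For $w\in\cD$ and $2m<i\le3m$, put
$$\vartheta_i(w):=\omega(w^{(i+1)})-2\omega(w^{(i)})+\omega(w^{(i-1)})\ge0.$$
The sequence $\phi_i:=D_\omega(w^{(i)},z_0)$, $0\le i\le4m$, is convex and takes values in $[0,R]$. Its second differences are the numbers $\vartheta_i(w)$. Therefore
\begin{equation}\label{tel}
\sum_{i=2m+1}^{3m}\vartheta_i(w)=(\phi_{3m+1}-\phi_{3m})-(\phi_{2m+1}-\phi_{2m})
\le\frac{\phi_{4m}-\phi_{3m}}{m}-\frac{\phi_{2m}-\phi_0}{2m}\le\frac{3R}{2m}.
\end{equation}

Fix $i$. Let $g:=\nabla f(v^{(i)})-\nabla f(u^{(i)})$ and $S(w):=D_\omega(w,u^{(i)})+D_\omega(w,v^{(i)})$. Subtracting two instances of \eqref{three} and using \eqref{RS}, we get
\begin{equation}\label{four}
|\langle g,w-w'\rangle|\le L\big(S(w)+S(w')\big)\qquad\text{for all }w,w'\in\cD.
\end{equation}
Since $S-2\omega$ is affine, we have $S(w^{(i+1)})+S(w^{(i-1)})=2S(w^{(i)})+2\vartheta_i(w)$. Put
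$$\Sigma_i:=S(z^{(i)})+S(v^{(i)})=D_\omega(z^{(i)},u^{(i)})+D_\omega(z^{(i)},v^{(i)})+D_\omega(v^{(i)},u^{(i)}).$$
With $h:=z-v$, the left side of \eqref{relaxed} is the average over $i$ of
\begin{align*}
W_i&:=-\frac{i}{4m}\langle g_x,h_x\rangle+\langle g_y,h_y\rangle\\
&\phantom{:}=\langle g,z^{(i)}-v^{(i)}\rangle-i\,\langle g,z^{(i+1)}-z^{(i-1)}\rangle+i\,\langle g,v^{(i+1)}-v^{(i-1)}\rangle.
\end{align*}
Applying \eqref{four} three times and using $i\le3m$ gives
$$W_i\le L\Sigma_i+2iL\big(\Sigma_i+\vartheta_i(z)+\vartheta_i(v)\big)\le7mL\Sigma_i+6mL\big(\vartheta_i(z)+\vartheta_i(v)\big).$$
The maps $z\mapsto z^{(i)}$ are affine, so the average of the $\Sigma_i$ is $D_{\bar\omega}(z,u)+D_{\bar\omega}(z,v)+D_{\bar\omega}(v,u)$. By \eqref{tel}, the average of the remaining terms is at most $18LR/m$. \qed

\bigskip
\noindent{\bf The proof of Proposition \ref{stage}}:
Write $D:=D_{\bar\omega}$ and let $z\in\cD$. Applying \eqref{prox} to the two steps in \eqref{alg}, we obtain
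\begin{align*}
\langle\bar F(u_t),\bar u_t-u_{t+1}\rangle&\le7mL\big(D(u_{t+1},u_t)-D(u_{t+1},\bar u_t)-D(\bar u_t,u_t)\big),\\
\langle\bar F(\bar u_t),u_{t+1}-z\rangle&\le14mL\big(D(z,u_t)-D(z,u_{t+1})-D(u_{t+1},u_t)\big).
\end{align*}
Adding \eqref{relaxed} for the triple $(u_t,\bar u_t,u_{t+1})$ to these two inequalities yields
$$\langle\bar F(\bar u_t),\bar u_t-z\rangle\le14mL\big(D(z,u_t)-D(z,u_{t+1})\big)+\frac{18LR}{m}.$$
By the choice of $u_0$, we have $D(z,u_0)\le\bar\omega(z)-\bar\omega(u_0)\le R$. Averaging over the $m^2$ iterations and using that $\bar f$ is convex-concave, we get
\begin{equation}\label{bargap}
\bar f(\hat x,y)-\bar f(x,\hat y)\le\frac{32LR}{m}\qquad\text{for all }[x;y]\in\cD.
\end{equation}
Let $x^*$ solve the outer problem in \eqref{sadd}. Convexity in $x$ gives $f(p^+,y)\le\bar f(\hat x,y)$ and
$$\bar f(x^*,\hat y)\le af(x^*,\hat y)+(1-a)f(p,\hat y)\le f^*+(1-a)e(p).$$
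Insert both into \eqref{bargap} with $x=x^*$ and maximize over $y$. Since $1-a\le3/8$ and $e(p)\ge0$, this proves \eqref{contr}. \qed

\bigskip
\noindent{\bf The proof of Lemma \ref{mart}}:
Define the linear functionals $\mu_v:=(x_v+y_v)/2$ and $w_v:=(y_v-x_v)/2$. On $\Gamma$ they satisfy $0<\mu_v\le1$ and $|w_v|\le\mu_v$. For a function $\ell$ on $\Gamma$ we write $\ell(t):=\ell(z(t))$. If $\ell$ is linear, we also write $d\ell(t):=\ell(h(t))$; in this case $\ell(t)$ is a martingale. All stopping times below are at most $T$.

Note that $\frac12(x_{v0}y_{v1}-x_{v1}y_{v0})=\mu_{v0}w_{v1}-\mu_{v1}w_{v0}$. Let $A_v$ be the part of the sum defining $A$ that runs over the words beginning with $v$, including $v$ itself. Fix $G\ge2$ and put $\gamma:=175(\log G)/G$. We claim that every word $v$ and every dyadic martingale satisfy
\begin{equation}\label{claim}
\EE\sum_{t<T}\frac{A_v(h(t))}{\sqrt{\mu_v(t)}}\le G\Big(\mu_v-\frac{w_v^2}{\mu_v}\Big)(0)+\gamma\,(n-|v|)\,\mu_v(0).
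\end{equation}
For the empty word we have $\mu_v=1$ and $w_v=0$ on $\Gamma$, so \eqref{claim} gives the bound $G+\gamma n$. The lemma follows with $G=2\sqrt{n\log n}$, for which $\log G\le2\log n$.

We prove \eqref{claim} by downward induction on $|v|$. For $|v|=n$ the left side is zero and the right side is nonnegative. Now let $|v|<n$, and let $p:=v0$ and $q:=v1$ be the children of $v$. Write $\mu:=\mu_v=\mu_p+\mu_q$ and $r:=w_v(0)/\mu(0)\in[-1,1]$. For $u\in\{p,q\}$ put $a_u:=w_u-r\mu_u$, so that $|a_u|\le2\mu_u$ on $\Gamma$. Then
\begin{equation}\label{split}
A_v(h(t))\le A_p(h(t))+A_q(h(t))+|d\mu_q(t)\,da_p(t)|+|d\mu_p(t)\,da_q(t)|.
\end{equation}

\emph{Step 1: the two subtrees.} For $u\in\{p,q\}$ and $\theta\in(0,1)$, let $T_{u,\theta}$ be the first $t<T$ with $\mu_u(t)/\mu(t)>\theta^2$, and let it be $T$ if there is no such $t$. For $t<T$,
\begin{equation}\label{layer}
\int_0^1\one[t\ge T_{u,\theta}]\,d\theta=\max_{t'\le t}\sqrt{\frac{\mu_u(t')}{\mu(t')}}\ge\sqrt{\frac{\mu_u(t)}{\mu(t)}}.
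\end{equation}
Conditionally on the history up to a stopping time, the rest of the sequence is again a dyadic martingale. So we may apply the induction hypothesis from time $T_{u,\theta}$ on. With \eqref{layer} and optional stopping, this gives
$$\EE\sum_{t<T}\frac{A_u(h(t))}{\sqrt{\mu(t)}}\le G\int_0^1\EE\Big(\mu_u-\frac{w_u^2}{\mu_u}\Big)(T_{u,\theta})\,d\theta+\gamma\,(n-|v|-1)\,\mu_u(0).$$
We have the identity
$$\mu_u-\frac{w_u^2}{\mu_u}=\big[(1+r^2)\mu_u-2rw_u\big]-\frac{a_u^2}{\mu_u}.$$
The bracket is linear, hence a martingale. Its values at time $0$ for $u=p$ and $u=q$ add up to $(\mu-w_v^2/\mu)(0)$. Setting
$$V_u:=\int_0^1\EE\,\frac{a_u^2}{\mu_u}(T_{u,\theta})\,d\theta,$$
we conclude that
\begin{equation}\label{sub}
\EE\sum_{t<T}\frac{A_p(h(t))+A_q(h(t))}{\sqrt{\mu(t)}}\le G\Big(\mu-\frac{w_v^2}{\mu}\Big)(0)+\gamma\,(n-|v|-1)\,\mu(0)-G(V_p+V_q).
\end{equation}
The negative term will pay for the last two terms of \eqref{split}.

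\emph{Step 2: quadratic variations.} Let $\varphi(a,b):=a^2/\sqrt b$ for $b>0$. Its second derivative in the direction $(a',b')$ is
$$\frac{1}{\sqrt b}\Big(2a'^2-2a'\beta+\frac34\beta^2\Big)\ge\frac{2a'^2}{3\sqrt b},\qquad\text{where }\beta:=\frac{ab'}{b}.$$
If $b\pm b'>0$, the second coordinate stays below $2b$ on the segment between the points $(a,b)\pm(a',b')$. Hence
$$\tfrac12\varphi(a+a',b+b')+\tfrac12\varphi(a-a',b-b')-\varphi(a,b)\ge\frac{a'^2}{3\sqrt{2b}}\ge\frac{a'^2}{5\sqrt b}.$$
Sum this along the martingale and use $\mu_u\le\mu$. For any linear $\ell$, any $u\in\{p,q\}$ and any stopping times $S\le S'$, we obtain
\begin{equation}\label{qv}
\EE\sum_{S\le t<S'}\frac{d\ell(t)^2}{\sqrt{\mu(t)}}\le5\,\EE\Big[\frac{\ell^2}{\sqrt{\mu_u}}(S')-\frac{\ell^2}{\sqrt{\mu_u}}(S)\Big].
\end{equation}
Let $\nu_t:=\min_{t'\le t}\mu_q(t')/\mu(t')$. We derive three estimates from \eqref{qv}.

By \eqref{layer}, $\int_0^1\one[t<T_{p,\theta}]\,d\theta=1-\sqrt{1-\nu_t}\ge\nu_t/2$ for $t<T$. Take $\ell=a_p$, $u=p$, $S=0$ and $S'=T_{p,\theta}$ in \eqref{qv}. Using $\mu_p\le\sqrt{\mu_p}$ and integrating over $\theta$ gives
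\begin{equation}\label{qv1}
\EE\sum_{t<T}\nu_t\,\frac{da_p(t)^2}{\sqrt{\mu(t)}}\le10V_p.
\end{equation}
Taking $S'=T$ instead, and using $a_p^2/\sqrt{\mu_p}\le4\mu_p^{3/2}\le4\mu$, gives
\begin{equation}\label{qv2}
\EE\sum_{t<T}\frac{da_p(t)^2}{\sqrt{\mu(t)}}\le20\,\mu(0).
\end{equation}
Finally, for $\epsilon\in(0,1]$, let $S$ be the first $t<T$ with $\mu_q(t)\le\epsilon\mu(t)$, and let $S=T$ if there is no such $t$. Take $\ell=\mu_q$, $u=q$ and $S'=T$. Since $\mu_q^{3/2}\le\mu_q$, optional stopping gives
\begin{equation}\label{qv3}
\EE\sum_{t<T}\one[\nu_t\le\epsilon]\frac{d\mu_q(t)^2}{\sqrt{\mu(t)}}\le5\,\EE\big(\mu_q(T)\one[S<T]\big)=5\,\EE\big(\mu_q(S)\one[S<T]\big)\le5\epsilon\,\mu(0).
\end{equation}

\emph{Step 3: the node $v$.} If $\nu_t>G^{-2}$, we use
$$|d\mu_q\,da_p|\le\frac{G\nu_t}{10}\,(da_p)^2+\frac{5}{2G\nu_t}\,(d\mu_q)^2,\qquad
\frac1{\nu_t}\le\sum_{0\le i<2\log G}2^{i+1}\one[\nu_t\le2^{-i}].$$
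If $\nu_t\le G^{-2}$, we use $|d\mu_q\,da_p|\le\frac1{2G}(da_p)^2+\frac G2(d\mu_q)^2$. Now \eqref{qv1}--\eqref{qv3} and $\log G\ge1$ give
$$\EE\sum_{t<T}\frac{|d\mu_q(t)\,da_p(t)|}{\sqrt{\mu(t)}}\le GV_p+\frac{25(2\log G+1)+10+\frac52}{G}\,\mu(0)\le GV_p+\frac\gamma2\,\mu(0).$$
The same estimate holds with $p$ and $q$ exchanged. Adding both to \eqref{sub} and recalling \eqref{split} proves \eqref{claim}. \qed

\bigskip
\noindent{\bf The proof of Lemma \ref{bell}}:
For $z\in\Gamma$, let $\Phi(z)$ be the supremum of $\EE\sum_{t<T}A(h(t))$ over all dyadic martingales starting at $z$. By Lemma \ref{mart}, $0\le\Phi\le177\sqrt{n\log n}$. Suppose that $z\pm h\in\Gamma$. We may take $h$ as the first increment and continue with arbitrary martingales from $z+h$ and $z-h$, padded with zero increments to equal length. Thus
$$\Phi(z)\ge A(h)+\tfrac12\Phi(z+h)+\tfrac12\Phi(z-h).$$
Since $B_\sigma$ is a quadratic form in $z$, we have $\frac12B_\sigma(z+h)+\frac12B_\sigma(z-h)-B_\sigma(z)=B_\sigma(h)$. By \eqref{A}, the bounded functions $-2\Phi\pm B_\sigma$ are therefore midpoint convex, and hence convex, on $\Gamma$. In particular, $\Phi$ is continuous there.

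Let $\xi$ be a random point of $\Gamma$ whose density on $\cH\times\cH$ is $C^\infty$ and is supported where all coordinates exceed $1/(2d)$. For $z\in U\times U$ we have $(z+\xi)/2\in\Gamma$. Define
$$\omega_0(z):=-8\,\EE\,\Phi\big((z+\xi)/2\big).$$
This is a convolution with a smooth density, so it is $C^\infty$, and it satisfies the stated bound. The function $z\mapsto4\,\EE(-2\Phi\pm B_\sigma)((z+\xi)/2)$ is convex and differs from $\omega_0\pm B_\sigma$ by an affine function. \qed

\bigskip
\noindent{\bf The proof of Lemma \ref{family}}:
We construct the functions on $U\times U$ and then extend them.

\emph{Step 1: hiding the path.} For $\zeta\in\RR^4$ let $q(\zeta):=\zeta_1\zeta_4-\zeta_2\zeta_3$. Fix a $C^\infty$ function $\chi:\RR^4\to[0,1]$ that equals one on $[-1,1]^4$ and vanishes outside $[-2,2]^4$. Choose $C_1\ge1$ such that $5^{-3/2}C_1$ bounds the operator norm of the Hessian of $\chi q$. Put $c_0:=1/(120C_1)$ and
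$$q_\tau(\zeta):=\chi(\zeta/\tau)q(\zeta)=\tau^2(\chi q)(\zeta/\tau),\qquad\psi(t):=C_1\tau\big(\sqrt{t^2+\tau^2}-\tau\big).$$
Then $|q_\tau|\le8\tau^2$ and $0\le\psi(t)\le C_1\tau|t|$. The Hessian of $q_\tau$ has norm at most $5^{-3/2}C_1$ and vanishes outside $[-2\tau,2\tau]^4$. The function $\psi$ is convex, with $\psi''\ge5^{-3/2}C_1$ on $[-2\tau,2\tau]$. Hence $\sum_{i=1}^4\psi(\zeta_i)\pm q_\tau(\zeta)$ are convex on $\RR^4$.

Given $\sigma$ and $s$, let
$$\zeta^j:=(x_{\sigma|j},x_{\sigma|(j+1)},y_{\sigma|j},y_{\sigma|(j+1)})\quad(0\le j<n),\qquad\zeta^n:=(x_\sigma,0,0,y_\sigma),$$
and put
$$Q(z):=\sum_{j<n}q_\tau(\zeta^j)+s\,q_\tau(\zeta^n),\qquad\Psi(x):=2\sum_{|v|\le n}\psi(x_v).$$
The function $\Psi$ does not depend on $(\sigma,s)$. Each $x_v$ and each $y_v$ occurs in at most two of the vectors $\zeta^j$, so $\Psi(x)+\Psi(y)\pm Q(z)$ are convex. On $U\times U$ define
\begin{align*}
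g(z)&:=B_\sigma(z)+s\,x_\sigma y_\sigma-Q(z)+\Psi(x)-\Psi(y),\\
\varpi(z)&:=\omega_0(z)+2\Psi(x)+2\Psi(y)+\tfrac12\|z\|^2.
\end{align*}
The function $g$ is convex-concave, because its first two terms are bilinear, $\Psi(x)-Q$ is convex in $x$, and $\Psi(y)+Q$ is convex in $y$. Moreover,
\begin{align*}
\varpi\pm g={}&(\omega_0\pm B_\sigma)+\big(\tfrac12\|z\|^2\pm s\,x_\sigma y_\sigma\big)+\big(\Psi(x)+\Psi(y)\mp Q\big)\\
&+\big(\Psi(x)+\Psi(y)\pm(\Psi(x)-\Psi(y))\big)
\end{align*}
is a sum of convex functions. On $U\times U$ we have $|Q|\le8\tau^2(n+1)$ and $0\le\Psi\le4C_1\tau(n+1)$. Together with \eqref{A} and Lemma \ref{bell}, this gives
\begin{equation}\label{gbounds}
|g-B_\sigma-s\,x_\sigma y_\sigma|\le\frac1{10},\qquad|g|\le9,\qquad|\varpi|=\cO(\sqrt{n\log n})\qquad\text{on }U\times U.
\end{equation}
If $N_{\sigma|j}(z)<\tau$, then $\zeta^i\in(-\tau,\tau)^4$ for all $i\ge j$, so $q_\tau(\zeta^i)=q(\zeta^i)$. On this open set $g$ therefore equals
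\begin{equation}\label{trunc}
g^{[j]}(z):=\sum_{i<j}(q-q_\tau)(\zeta^i)+\Psi(x)-\Psi(y),
\end{equation}
which depends only on $\sigma|j$.

\emph{Step 2: extension to the whole space.} Let $\eta:=1/(20d)$ and $U_0:=\{x\in\cH:\mathrm{dist}(x,\Delta)<\eta\}$. The closure of $U_0$ lies in $U$. Choose a $C^\infty$ function $\kappa:\cH\to[0,1]$ with compact support in $U$ that equals one on $U_0$. Let $g^\circ:=\kappa(x)\kappa(y)g$ and $\varpi^\circ:=\kappa(x)\kappa(y)\varpi$, extended by zero. Let $\Lambda$ bound the norms of the Hessians of $g^\circ$ and $\varpi^\circ\pm g^\circ$ for all $(\sigma,s)$.

There is a positive convex $C^\infty$ function $P$ on $\cH$ such that
\begin{equation}\label{P}
P\le\tfrac1{10}\ \text{ on }\Delta,\qquad P>19\ \text{ and }\ \nabla^2P\succeq(\Lambda+\Lambda^2)I\ \text{ outside }U_0.
\end{equation}
Indeed, mollify $\mathrm{dist}(\cdot,\Delta)$ with radius $\eta/8$ and add $\frac\eta8\|x\|^2-\frac\eta2$. The resulting function $\rho$ satisfies $\nabla^2\rho\succeq\frac\eta4I$. It is at most $-\eta/4$ on $\Delta$ and at least $3\eta/8$ outside $U_0$. So $P=\exp(\beta\rho)$ satisfies \eqref{P} for large $\beta$. Define
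$$f_{\sigma,s}:=g^\circ+P(x)-P(y),\qquad\omega:=\varpi^\circ+2P(x)+2P(y)+\|z\|^2,\qquad\cX:=\{x\in\cH:P(x)\le19\}.$$
The set $\cX$ is compact and convex, and $\Delta\subset\cX\subset U_0$. Neither $\cX$ nor $\omega$ depends on $(\sigma,s)$.

The $xx$-block of the Hessian of $g^\circ$ is positive semidefinite when $x\in U_0$, and is at least $-\Lambda I$ otherwise. By \eqref{P}, $f_{\sigma,s}$ is convex in $x$. In the same way it is concave in $y$.

\emph{Step 3: property (a).} The function $\omega\pm f_{\sigma,s}-\frac12\|z\|^2$ is the sum of a convex function and
$$(\varpi^\circ\pm g^\circ)+P(x)+P(y)+\tfrac12\|z\|^2.$$
We check that the latter has a positive semidefinite Hessian. If $x,y\in U_0$, this follows from Step 1. If $x,y\notin U_0$, it follows from \eqref{P}. If $x\in U_0$ and $y\notin U_0$, the $xx$-block of the Hessian of $\varpi^\circ\pm g^\circ$ is positive semidefinite. The second derivative in a direction $h$ is then at least
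$$-2\Lambda\|h_x\|\|h_y\|-\Lambda\|h_y\|^2+(\Lambda+\Lambda^2)\|h_y\|^2+\|h_x\|^2\ge0.$$
The remaining case is symmetric. Thus $\omega\pm f_{\sigma,s}$ are strongly convex, and so is their average $\omega$. The bound on $\max\omega-\min\omega$ follows from \eqref{gbounds}, since $0<P\le19$ on $\cX$ and $\|z\|^2\le8$ on $\cD$.

\emph{Step 4: properties (b) and (c).} For $x\notin\cX$, $x'\in\Delta$ and any $y$, we have
$$f_{\sigma,s}(x,y)-f_{\sigma,s}(x',y)>-18+19-\tfrac1{10}>0.$$
The symmetric inequality holds for the other player. This proves the assertions on minima, maxima and saddle points. For $y\in\cX$ we have $B_\sigma(\delta_\sigma,y)=y_\sigma-1$ and $y_\sigma\le1+\eta$. By \eqref{gbounds} and \eqref{P},
$$f_{\sigma,s}(\delta_\sigma,y)\le-1+(1+s)y_\sigma+\tfrac2{10}\le s+\tfrac3{10}.$$
Similarly, $f_{\sigma,s}(x,\delta_\sigma)\ge1-(1-s)x_\sigma-\frac2{10}\ge s-\frac3{10}$ for $x\in\cX$. This proves (b). Property (c) holds with $f^{[j]}:=\kappa(x)\kappa(y)g^{[j]}+P(x)-P(y)$, by \eqref{trunc} and because $\kappa$ has compact support in $U$. \qed

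\bigskip
\noindent{\bf The proof of Proposition \ref{lower}}:
We reveal a random instance one block at a time, as is customary for parallel lower bounds since \cite{Nem94}. Let $b:=\lceil C_2\log(2kM)\rceil$ and $n:=(k+1)b$, and take the objects of Lemma \ref{family}. Since $(kM+1)(n+1)\le2(2kM)^2b$, a sufficiently large absolute constant $C_2$ ensures
\begin{equation}\label{bchoice}
(kM+1)\,\frac{4\cdot2^{-b}}{\tau}\le\frac12.
\end{equation}

Consider a $(k,M)$-method and fix its seed. Draw $\sigma$ and $s$ independently and uniformly. In an auxiliary run, answer the queries of round $r=1,\dots,k$ with the function $f^{[rb]}$, and regard the output as the only point of round $k+1$. The points of round $r$ in this run depend only on $\sigma|((r-1)b)$.

Call a point $z$ of round $r$ bad if $z\in U\times U$ and $N_{\sigma|(rb)}(z)\ge\tau$. Given $\sigma|((r-1)b)$, the next $b$ bits are uniform. For $z\in U\times U$, the conditional expectation of $N_{\sigma|(rb)}(z)$ is therefore at most $2^{-b}\|z\|_1\le4\cdot2^{-b}$. By Markov's inequality and \eqref{bchoice}, with probability at least $1/2$ no point of the auxiliary run is bad. This event depends only on $\sigma$.

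On this event, Lemma \ref{family}(c) and induction over the rounds show that the true runs on $f_{\sigma,1}$ and $f_{\sigma,-1}$ both coincide with the auxiliary run. They return the same point $\hat z$, and
$$f_{\sigma,1}(\hat z)=f^{[n]}(\hat z)=f_{\sigma,-1}(\hat z).$$
By Lemma \ref{family}(b), the two saddle values differ by at least $7/5$. So the average over $s$ of $|f_{\sigma,s}(\hat z)-f_{\sigma,s}^*|$ is at least $7/10$. Averaging also over $\sigma$ and the seed, we find a fixed pair $(\sigma,s)$ with
\begin{equation}\label{unit}
\EE\,|f_{\sigma,s}(\hat z)-f_{\sigma,s}^*|\ge\frac7{20}.
\end{equation}

Let $z_0$ minimize $\omega$ over $\cD$, and let $R_0:=\max_{z\in\cD}D_\omega(z,z_0)>0$. Optimality gives $D_\omega(z,z_0)\le\omega(z)-\omega(z_0)$ on $\cD$. By Lemma \ref{family}(a),
$$R_0\le C\sqrt{n\log n}=\cO\big(\sqrt{k}\,\log(2kM)\big).$$
Replace $\omega$ by $(R/R_0)\omega$, and each $f_{\sigma,s}$ by $(LR/R_0)f_{\sigma,s}$. The new functions are $L$-smooth relative to the new kernel, whose largest Bregman distance from $z_0$ over $\cD$ is $R$. The bound \eqref{unit} becomes $7LR/(20R_0)$, which proves \eqref{lowerbound}. The dimension is $2(2^n-1)$. \qed

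\bigskip
\noindent{\bf The proof of Proposition \ref{upper}}:
By \eqref{RS}, $f$ differs on $\cD$ from its linearization at $z_0$ by at most $LR$. The point $p_0$ is optimal for the linearized problem, so $e(p_0)\le2LR$. Induction with \eqref{contr} gives $e(p_j)\le128LR/2^j$, because $\frac38\cdot256+32=128$. The same argument for the other player gives $f^*-\min_{x\in\cX}f(x,p_J')\le128LR/2^J$. Hence $\gap(\hat z)\le256LR/2^J$.

The number of rounds is $1+2\sum_{j=1}^J4^j=1+\frac83(4^J-1)\le k$. This implies $4^J\le k$, so each round has at most $2\cdot2^J\le2\sqrt k$ queries. The maximality of $J$ gives $k<\frac83\,4^{J+1}<16\cdot4^J$. Thus $2^J>\sqrt{k}/4$, and \eqref{upperbound} follows. \qed

\begin{thebibliography}{99}
\small

\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

\bibitem{BBT} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 42:330--348, 2017.

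\bibitem{BSTV} J.~Bolte, S.~Sabach, M.~Teboulle, and Y.~Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. \emph{SIAM J. Optim.}, 28:2131--2151, 2018.

\bibitem{Bur} D.~L. Burkholder. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. \emph{Ann. Probab.}, 9:997--1011, 1981.

\bibitem{CST} M.~B. Cohen, A.~Sidford, and K.~Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572, 2020.

\bibitem{DTAB} R.-A. Dragomir, A.~Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. arXiv:1911.08510, 2019.

\bibitem{JT} A.~Jambulapati and K.~Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.

\bibitem{KKV} N.~Kalton, S.~V. Konyagin, and L.~Vesel\'y. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. \emph{Positivity}, 12:221--240, 2008.

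\bibitem{Kor} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonom. i Mat. Metody}, 12:747--756, 1976.

\bibitem{LvN} E.~Lorist and J.~van Neerven. The bounds $\hbar_{p,X}\lesssim(\beta_{p,X})^2$ and $\beta_{p,X}\lesssim(\hbar_{p,X})^2$ are sharp. arXiv:2609.10444, 2026.

\bibitem{LFN} H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28:333--354, 2018.

\bibitem{MOP} A.~Mokhtari, A.~Ozdaglar, and S.~Pattathil. Convergence rate of $\cO(1/k)$ for optimistic gradient and extragradient methods in smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 30:3230--3251, 2020.

\bibitem{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10:451--463, 1994.

\bibitem{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15:229--251, 2004.

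\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185:1--35, 2021.

\bibitem{She} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{Proc. 49th ACM Symposium on Theory of Computing}, 2017.

\bibitem{Wen} J.~Wenzel. The UMD constants of the summation operators. \emph{Quaest. Math.}, 27, 2004.

\bibitem{Zhang} H.~Zhang. Extragradient and extrapolation methods with generalized Bregman distances for saddle point problems. arXiv:2101.09916, 2021.

\end{thebibliography}

\end{document}
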